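# The Price of Positivity: Exact Limits of First and Second-Order Pseudo-Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a risk over the nonnegative functions of a Reproducing Kernel Hilbert Space (RKHS) using *pseudo-gradients*, which are directions known only to correlate with the gradient. Chakraborty, Rajawat and Koppel state that pseudo-mirror descent solves such problems up to an error that vanishes with the step-size and the compression error. We show that no algorithm with nonnegative iterates has such a guarantee, even if the risk is strongly convex and its unconstrained minimizer is strictly positive. We also find the best guarantee that is possible. Let $D,b,c$ be their pseudo-gradient constants, and let $s=(L-\lambda)/(L+\lambda)$ for an $L$-smooth, $\lambda$-strongly convex risk. The minimax squared gradient norm is exactly $s^2b^2/(D(D-s^2c^2))$ if $D>s^2c^2$, and is infinite if $D<s^2c^2$. Without positivity it is zero. For pseudo-gradients given by a kernel embedding we find a second sharp threshold, attained with the help of a secant method. Finally, we prove that embedded mirror descent with a smooth mirror map converges on all instances if and only if the analogous ratios for the mirror map, the risk and the embedding satisfy $s_\psi^2+s_R^2+s_K^2<2$.

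## I. Introduction

Intensities and densities are nonnegative, and their likelihoods often cannot be evaluated at functions that change sign. Their gradients may also be computable only approximately. Pseudo-mirror descent [3] addresses both issues: a mirror map keeps the iterates positive, and a pseudo-gradient [2] replaces the gradient. Chakraborty, Rajawat and Koppel [1] add dictionary compression and a Quasi-Newton variant. Under a Polyak–Łojasiewicz (P–Ł) condition, their Theorem 1 gives linear convergence up to an error $O(\eta b^2+\alpha^2)$. Here $\eta$ is the step-size and $\alpha\eta$ is the compression budget. Any positive correlation between the pseudo-gradient and the gradient is allowed.

We ask how far a guarantee of this kind can go. Mirror maps and pseudo-gradients are each harmless on their own, but they interact. The analysis in [1] misses the interaction because it identifies the gradient of $R\circ\nabla\psi^*$ with that of the risk $R$, whereas the chain rule contributes a factor $\nabla^2\psi^*$. We show that no other proof or algorithm can close this gap. An admissible pseudo-gradient can hide the optimum from every method that stays nonnegative.

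For a curvature interval $[m,M]$, call $(M-m)/(M+m)$ its *spread*. Write $s_R,s_\psi,s_K$ for the spreads of the risk, the mirror map and the kernel embedding, and set

$$
\Gamma^\star(\sigma)=\frac{\sigma^2b^2}{D(D-\sigma^2c^2)}\ \text{ if } D>\sigma^2c^2,\qquad \Gamma^\star(\sigma)=\infty\ \text{ otherwise.}\tag{1}
$$

Our contributions are the following.

1. The minimax squared gradient norm over all randomized algorithms with nonnegative iterates is exactly $\Gamma^\star(s_R)$. In finite dimension, beating it takes exponentially many queries. For mirror descent with a smooth mirror map, the exact floor is $\Gamma^\star(s_\psi s_R)$ (Theorems 1 and 2).
2. If the pseudo-gradient is an unknown kernel embedding of the gradient, the threshold for all such algorithms is $s_R^2+\min(s_R,s_K)^2=1$ (Theorem 3). For example, when $L/\lambda=100$, embeddings of condition number $1.5$ defeat them all.
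3. For kernel embeddings and smooth mirror maps, the conclusion of [1, Theorem 1] holds for strongly convex risks, up to constants, exactly when $s_\psi^2+s_R^2+s_K^2<2$ (Theorem 4). Outside this range we give a counterexample that meets all the assumptions of that theorem.
4. Under the P–Ł condition alone, nonnegative algorithms fail for every $L>\lambda$, even with exact gradients (Theorem 5).

**Additional Context.** Without constraints, gradient methods converge for every relative error below one [2], [4], [5]. The recent lower bound of Vasin and Gasnikov [6] therefore concerns the loss of acceleration, and it covers linear-span methods. Hallak and Levy [7] give error-dependent guarantees for projected and conditional gradient methods under constraints. Our lower bounds rule out convergence itself, hold for every algorithm with feasible queries, and are matched exactly. We know of no earlier bounds of this kind.

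Several of our tools are classical. The two-factor condition $s_1^2+s_2^2<1$ is the criterion of Strang [8] and Gustafson [9] for a product of two positive operators to have a positive symmetric part. That products of three can be unstable goes back to Ballantine [10]. Theorem 4 gives the sharp three-factor condition and shows that it remains valid globally for nonquadratic problems. Our Lyapunov functions are of Popov type. Control-theoretic certificates were developed for gradient methods in [11], and the Popov criterion was applied to exact mirror descent in [12]. Hiding a direction in high dimension is a standard device in oracle complexity [13].

## II. Problem Formulation

**Notation.** The Hilbert space $\mathcal H$ is identified with its dual. Its cone of nonnegative functions is $\mathcal H_+$, and $\Pi_+$ is the metric projection onto that cone. The class $\mathcal S(m,M)$ consists of the $m$-strongly convex functionals with $M$-Lipschitz gradient. To each spread $s$ we attach $\gamma=\sqrt{1-s^2}$, with the same subscript. We put $s=1$ if $M=\infty$.

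We seek
$$f^\star=\operatorname*{argmin}_{f\in\mathcal H_+}R(f)$$
in the well-specified case, where $f^\star$ also minimizes $R$ over $\mathcal H$. We abbreviate $\Delta=f-f^\star$ and $G=\nabla R(f)$. Results about all algorithms are stated for two kinds of spaces:

- **(a)** any infinite-dimensional RKHS on a compact set $\mathcal X\subset\mathbb R^d$ whose kernel $\kappa$ is continuous and takes strictly positive values, such as the Gaussian kernel on a cube;
- **(b)** the Euclidean space $\mathbb R^{n+1}$ of functions on $n+1$ points.

A *positive algorithm* chooses $f_0,f_1,\ldots\in\mathcal H_+$ and receives an oracle answer $g_t$ at each $f_t$. Each choice is a measurable function of the earlier answers and a random seed. The output counts as one of the $f_t$. Memory and computation are unlimited, so compression, averaging and second-order updates are all allowed.

**Definition 1.** A class of problems is *hard at level* $\Gamma$ if there are $\tau,B>0$, depending only on $\Gamma$ and the constants of the class, with the following property. In either space, for all $n,T$ and every positive algorithm, some problem in the class has a strictly positive minimizer with $\|f^\star\|\le B$ and
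$$
\mathbb P\Big(\min_{t<T}\|\nabla R(f_t)\|^2\ge\Gamma\Big)\ge1-2Te^{-n\tau^2/2}.
$$

In space (a) the integer $n$ is arbitrary, so no finite number of queries suffices. In space (b), exponentially many are needed. For an $L$-smooth risk, the event above also gives $R(f_t)-R(f^\star)\ge\Gamma/(2L)$.

**Remark 1 (Scaling).** Replace a risk $R$ and an oracle $g$ by $\beta r^2R(\cdot/r)$ and $\beta r\,g(\cdot/r)$, with $\beta,r>0$. This multiplies $\lambda$ and $L$ by $\beta$, the minimizer by $r$, and both $b$ and the gradient norms by $\beta r$. It preserves $\mathcal H_+$, $s_R$, $D$, $c$ and the embedding.

### A. Gradient Increments

Let $p$ be the difference of two points, and let $q$ be the corresponding difference of gradients of a functional in $\mathcal S(m,M)$. Then [14, Theorem 2.1.12]
$$
(m+M)\langle p,q\rangle\ge mM\|p\|^2+\|q\|^2.\tag{2}
$$
Completing the square in two ways gives
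$$
\Big\|q-\frac{M+m}2p\Big\|\le\frac{M-m}2\|p\|,\qquad
\Big\|q-\frac{2mM}{m+M}p\Big\|\le s\|q\|.\tag{3}
$$
For $R\in\mathcal S(\lambda,L)$, put $\mu=2\lambda L/(\lambda+L)$. Since $\nabla R(f^\star)=0$,
$$
\|G-\mu\Delta\|\le s_R\|G\|.\tag{4}
$$

## III. First and Second-Order Methods

Two algorithms attain our bounds.

**Algorithm 1 (compressed pseudo-mirror descent [1]).** Given $z_0$, iterate
$$
f_t=\nabla\psi^*(z_t),\qquad z_{t+1}=z_t-\eta\hat g_t,\qquad\|\hat g_t-g_t\|\le\alpha .
$$
The last inequality is all that we use about compression with budget $\alpha\eta$. The algorithm is positive if $\operatorname{dom}\psi\subset\mathcal H_+$. One such choice is $\psi=\frac12\|\cdot\|^2$ on $\mathcal H_+$ and $+\infty$ elsewhere, for which $\nabla\psi^*=\Pi_+$.

The second algorithm is for oracles $g(f)=K\nabla R(f)$, where $K$ is unknown and has spectrum in $[m_K,M_K]$. It solves a secant equation from which $K$ cancels. Fix $\phi$ such that the closed unit ball around $\phi$ lies in $\mathcal H_+$. A large multiple of $\kappa(\mathbf x_0,\cdot)$ works in space (a), and the all-ones vector works in space (b).

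**Algorithm 2 (positive secant method).** Given $f_t\in\mathcal H_+$ and an integer $J$:

1. Set $\rho=2\sqrt{M_K/m_K}\,\|g(f_t)\|/(\lambda m_K)$, $y=\rho\phi$ and $d_0=0$.
2. For $0\le j<J$, set $d_{j+1}=d_j-\big(g(y+d_j)-g(y)-g(f_t)\big)/(LM_K)$.
3. Set $f_{t+1}=\Pi_+(f_t-\eta\mu d_J)$.

## IV. Lower Bounds and Convergence Analysis

Let $\mathcal F_t$ be the history before $g_t$ is revealed. Write $G_t=\nabla R(f_t)$ and $\Gamma_t=\mathbb E\|G_t\|^2$.

**Assumption 1.** $R\in\mathcal S(\lambda,L)$ with $0<\lambda<L$, and its minimizer $f^\star$ lies in $\mathcal H_+$.

**Assumption 2.** For constants $0<D<c^2$ and $b\ge0$,
$$
\mathbb E\langle G_t,g_t\rangle\ge D\,\Gamma_t,\qquad
\mathbb E\|g_t\|^2\le b^2+c^2\,\mathbb E\langle G_t,g_t\rangle<\infty .\tag{5}
$$

**Assumption 3.** The mirror map $\psi$ is closed and $m_\psi$-strongly convex with $m_\psi>0$, and $\psi(f^\star)<\infty$. It is $M_\psi$-smooth, where $M_\psi=\infty$ means that no smoothness is required.

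**Assumption 4.** $\mathbb E[g_t\mid\mathcal F_t]=KG_t$ for a fixed self-adjoint $K$ with spectrum in $[m_K,M_K]\subset(0,\infty)$.

Assumption 1 implies the P–Ł condition of [1]. We impose smoothness on $R$, rather than on $R\circ\nabla\psi^*$, because the lower bounds range over all algorithms. The inequalities (5) are those of [1, Assumptions 1 and 5]. For a deterministic oracle with $b=0$, they imply that the angle between $g_t$ and $G_t$ has cosine at least $\sqrt D/c$. Assumption 4 models the kernel-embedding pseudo-gradient of [1]. Algorithms may know all the constants, but they know neither $R$ nor $K$.

The lower bounds for positive algorithms share two lemmas, proved in Appendix A.

**Lemma 1.** In either space, for every $n$ and $\tau\in(0,1)$, there are orthonormal vectors $e,u_1,\dots,u_n$ and a function $f^\circ$ with $\|f^\circ\|\le3$ such that:

- $\langle f-f^\circ,e\rangle\ge-\tau$ for all $f\in\mathcal H_+$;
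- $f^\circ-u$ is strictly positive for every $u\in\mathcal U:=\{n^{-1/2}\sum_j\pm u_j\}$.

The hidden minimizer will be $f^\star=f^\circ-u$. Write
$$
w=f-f^\circ,\quad w_e=\langle w,e\rangle,\quad w_u=\langle w,u\rangle,\quad
\Omega_u=\{f\in\mathcal H_+:|w_u|\le\tau\|w\|\}.
$$
Then $\Delta=w+u$. We use positivity of a query only through the inequality $w_e\ge-\tau$.

**Lemma 2.** Suppose that for each $u\in\mathcal U$ a deterministic oracle $O_u$ agrees on $\Omega_u$ with a map $O$, defined on $\mathcal H_+$, that does not depend on $u$. Then for every positive algorithm and every $T$, there is a $u$ such that the run against $O_u$ has $f_0,\dots,f_{T-1}\in\Omega_u$ with probability at least $1-2Te^{-n\tau^2/2}$.

### A. The Exact Error Floor

**Theorem 1.** The problems satisfying Assumptions 1 and 2 are hard at every level $\Gamma>0$ such that
$$
\Gamma D(D-s_R^2c^2)<s_R^2b^2.\tag{6}
$$
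The hard oracles are deterministic and satisfy (5) at every point of $\mathcal H$.

*Proof.* Write $s=s_R$ and $\gamma=\gamma_R$. Choose $\Gamma'>\Gamma$ that still satisfies (6). By Remark 1 we may assume $\lambda L=1$ and $\Gamma'=1$. Condition (6) for $\Gamma'$ then reads
$$
D/s^2<c^2+b^2/D.\tag{7}
$$
Below, $\tau$ is small, and the constants in $O(\cdot)$ depend only on $\lambda$ and $L$.

*The risk.* Let $q=(\sqrt\lambda\,u+\sqrt L\,e)/\sqrt{L+\lambda}$, a unit vector. Define $h$ by $h(0)=0$ and $h'(y)=\min(y,\langle q,u\rangle)$, and set
$$
R(f)=\frac\lambda2\|\Delta\|^2+(L-\lambda)\,h(\langle q,\Delta\rangle).
$$
The function $h$ is convex and 1-smooth, with $h'(0)=0$. So $R\in\mathcal S(\lambda,L)$, with minimizer $f^\star$. Using $\lambda u+(L-\lambda)\langle q,u\rangle q=\gamma u+se$, we obtain
$$
G=p+\gamma u+(L-\lambda)\min(\langle q,w\rangle,0)\,q,\qquad p:=\lambda w+se.
$$
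The vector $p$ does not depend on $u$.

On $\mathcal H_+$ we have $\|p\|^2\ge\lambda^2\|w\|^2+s^2-2\tau$. For $\tau\le s^2/4$, this gives $1+\|w\|=O(\|p\|)$ and
$$N:=\|p\|^2+\gamma^2\ge1-2\tau.$$
On $\Omega_u$ we also have $\langle q,w\rangle\ge-\tau(1+\|w\|)$ and $|\langle p,u\rangle|\le\lambda\tau\|w\|$. Hence, uniformly on $\Omega_u$,
$$
\langle G,p\rangle=(1+O(\tau))\|p\|^2,\qquad\|G\|^2=(1+O(\tau))N.\tag{8}
$$

*The oracle.* Outside $\Omega_u$, return $DG$. This satisfies (5) because $D<c^2$. On $\Omega_u$, return
$$
g=(1+\sqrt\tau)\,DN\,\frac p{\|p\|^2},
$$
which is defined on all of $\mathcal H_+$ without reference to $u$. For small $\tau$, (8) gives $\langle G,g\rangle\ge D\max(\|G\|^2,N)$. This proves the first inequality in (5).

For the second, it now suffices to show $\|g\|^2\le b^2+c^2DN$. With $\xi=1/N$, this is
$$
\frac{(1+\sqrt\tau)^2D}{1-\gamma^2\xi}\le c^2+\frac{b^2}D\,\xi .
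$$
We need it for $0\le\xi\le1/(1-2\tau)$. The left side is convex in $\xi$ and the right side is affine, so it is enough to check the endpoints. As $\tau\to0$, the endpoint conditions become $D\le c^2$ and $D/s^2\le c^2+b^2/D$. Both hold strictly, by Assumption 2 and (7).

Finally, (8) gives $\|G\|^2\ge1-O(\tau)\ge\Gamma$ on $\Omega_u$. Lemma 2 completes the proof. ∎

The matching upper bound needs a Lyapunov function that mixes the risk with the Bregman divergence. For $f=\nabla\psi^*(z)$, define
$$
B_\psi(z)=\psi(f^\star)+\psi^*(z)-\langle z,f^\star\rangle,\qquad\omega=\tfrac12\big(m_\psi^{-1}+M_\psi^{-1}\big),
$$
$$
V(z)=\mu B_\psi(z)+\frac1\omega\Big(R(f)-R(f^\star)-\frac\mu2\|\Delta\|^2\Big).
$$
Put $\sigma=s_\psi s_R$ and $\ell=L/m_\psi$. The next lemma is proved in Appendix B.

**Lemma 3.** Under Assumptions 1 and 3, $V\ge0$, and for all $z,d\in\mathcal H$,
$$
V(z+d)\le V(z)+\langle G,d\rangle+\sigma\|G\|\|d\|+\ell\|d\|^2 .
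$$

**Theorem 2.** **(i)** Let Assumptions 1–3 hold. Put $\theta=\sigma^2/D+4\ell\eta$ and $a=D(1-\theta c^2)$. If $a>0$, Algorithm 1 satisfies
$$
\Big(\frac1T\sum_{t<T}\Gamma_t\Big)^{1/2}\le\frac{4\alpha}a+\left(\frac{\theta b^2+4\ell\eta\alpha^2+2V(z_0)/(\eta T)}a\right)^{1/2}.\tag{9}
$$
If $D>\sigma^2c^2$, the square of this bound tends to $\Gamma^\star(\sigma)$ as $\eta,\alpha\to0$ and $\eta T\to\infty$.

**(ii)** Let $0<s_\psi<1$, and let $\Gamma>0$ satisfy $\Gamma D(D-\sigma^2c^2)<\sigma^2b^2$. There are quadratic $\psi$ and $R$ on $\mathbb R^4$ with the prescribed constants, and a point $z_0$, with the following property. For every sufficiently small $\eta$, some pseudo-gradients satisfying (5) keep Algorithm 1, with $\alpha=0$, at $\|G_t\|^2=\Gamma$ for all $t$.

*Proof.* (i) Apply Lemma 3 with $d=-\eta\hat g_t$, and use $2\sigma\|G\|\|g\|\le D\|G\|^2+\sigma^2\|g\|^2/D$. This gives
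$$
\frac2\eta\big(V(z_{t+1})-V(z_t)\big)\le-2\langle G_t,g_t\rangle+D\|G_t\|^2+\theta\|g_t\|^2+4\alpha\|G_t\|+4\ell\eta\alpha^2 .
$$
By (5), the expectation of the right side is at most
$$-a\Gamma_t+4\alpha\sqrt{\Gamma_t}+\theta b^2+4\ell\eta\alpha^2.$$
Average over $t<T$, using $V\ge0$ and the concavity of the square root. If $x$ denotes the left side of (9), then
$$ax^2\le4\alpha x+\theta b^2+4\ell\eta\alpha^2+2V(z_0)/(\eta T),$$
which implies (9).

(ii) Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. For $|\zeta|=1$, the Hermitian matrix
$$
A(s,\zeta)=\begin{pmatrix}\gamma^2&s\gamma\bar\zeta\\ s\gamma\zeta&1+s^2\end{pmatrix}
$$
has eigenvalues $1\pm s$. Let $\psi$ and $R$ be the quadratic forms whose Hessians are the appropriate positive multiples of $A(s_\psi,1)$ and $A(s_R,i)$. Take $f_0=(r,0)$, with $r>0$ chosen so that $\|G_0\|^2=\Gamma$. Then $z_0$ and $G_0$ point along $(\gamma_\psi,s_\psi)$ and $(\gamma_R,is_R)$. So the angle between $iz_0$ and $G_0$ has cosine $\sigma$.

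Choose $\nu>0$ such that $g=i\nu z_0$ has $\langle G_0,g\rangle=D\Gamma$. Then $\|g\|^2=D^2\Gamma/\sigma^2<b^2+c^2D\Gamma$. After a slight increase of $\nu$, both inequalities in (5) are strict. They therefore hold for $(1-e^{-i\nu\eta})z_0/\eta$ when $\eta$ is small.

Answering $g_t=(1-e^{-i\nu\eta})z_t/\eta$ gives $z_t=e^{-i\nu\eta t}z_0$. Multiplication by a unit complex number is an isometry that commutes with both Hessians. So (5) and $\|G_t\|^2=\Gamma$ hold for all $t$. ∎

**Corollary 1.** In space (a), except in the borderline case where $b=0$ and $D=s_R^2c^2$,
$$
\sup_{B>0}\ \lim_{T\to\infty}\ \inf_{\text{positive algorithms}}\ \sup_{\substack{\text{Assumptions 1, 2}\\ \|f^\star\|\le B}}\ \min_{t<T}\Gamma_t=\Gamma^\star(s_R).
$$

*Proof.* The limit exists by monotonicity. The lower bound is Theorem 1 with $n\to\infty$. When $\Gamma^\star(s_R)$ is finite, apply (9) with $\nabla\psi^*=\Pi_+$, $z_0=0$, $\alpha=0$ and $\eta=T^{-1/2}$. In this case $s_\psi=1$ and $V(z_0)\le LB^2$. ∎

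So the first-order iteration of [1], with a suitable mirror map, attains the minimax floor, and second-order updates cannot lower it. By contrast, $\psi=\frac12\|\cdot\|^2$ on all of $\mathcal H$ has $\sigma=0$, and drives the error to zero on the same instances. The floor is therefore entirely a cost of positivity. For $b=0$, positivity reduces the tolerable angle between gradient and pseudo-gradient from $90^\circ$ to $\arccos s_R$, which is about $2\sqrt{\lambda/L}$ radians when $L/\lambda$ is large.

### B. The Threshold for Kernel Embeddings

The oracle in Theorem 1 is a nonlinear distortion of the gradient. We now show that a fixed linear embedding can be just as harmful. We use Wells' extension theorem [15]; see also [16].

**Extension theorem.** Let $S$ be a subset of a Hilbert space, with prescribed values $E(x)$ and gradients $E'(x)$ for $x\in S$, and let $M>0$. These data extend to a functional on the whole space with $M$-Lipschitz gradient if and only if, for all $x,y\in S$,
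$$
\Big|E(x)-E(y)-\tfrac12\langle E'(x)+E'(y),x-y\rangle\Big|+\frac{\|E'(x)-E'(y)\|^2}{4M}\le\frac M4\|x-y\|^2.\tag{10}
$$

**Theorem 3.** Consider noiseless oracles $g=K\nabla R$ under Assumptions 1 and 4.

**(i)** If $s_R^2+\min(s_R,s_K)^2>1$, these problems are hard at every level.

**(ii)** If $s_R^2+\min(s_R,s_K)^2<1$, a positive algorithm reduces $\|f-f^\star\|$ by any factor $\varepsilon\in(0,1/2)$ with $O(\log(1/\varepsilon))$ queries. The constant depends only on $s_R$ and $s_K$.

*Proof.* (i) Normalize $\lambda=1-s_R$ and $L=1+s_R$. By hypothesis, we can choose $s<s_R$ such that $\gamma=\sqrt{1-s^2}<\min(s,s_K)$. Put $\tau=(s_R^2-s^2)/3$.

Let $P$ be the identity on $\{u,e\}^\perp$, and in the basis $(u,e)$ let
$$
P=I+\gamma\begin{pmatrix}\gamma&s\\ s&-\gamma\end{pmatrix}.
$$
Its spectrum lies in $[1-\gamma,1+\gamma]$. Hence $K=m_K(1+\gamma)P^{-1}$ has spectrum in $[m_K,M_K]$.

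Let $v=w+(\gamma/s)e$. We construct a risk with value $\frac12\langle v,Pv\rangle$ and gradient $Pv$ on $\Omega_u$, and with value and gradient zero at $f^\star\notin\Omega_u$. To do so, we check (10) for $E=R-\frac12\|\Delta\|^2$ with $M=s_R$.

Two points of $\Omega_u$ satisfy (10), because there the data come from a quadratic whose Hessian $P-I$ has norm $\gamma\le s_R$. For the pair $(f,f^\star)$, the identity $P(v-\Delta)=-u$ gives
$$
E(f)-\tfrac12\langle E'(f),\Delta\rangle=\tfrac12\langle Pv,v-\Delta\rangle=-\tfrac12w_u,
$$
$$
E'(f)=(P-I)\Delta-u=(s-\gamma w_e)(\gamma e-su)+\gamma w_u(\gamma u+se).
$$
The vectors $\gamma e-su$ and $\gamma u+se$ are orthonormal. So (10) becomes
$$
2s_R|w_u|+(s-\gamma w_e)^2+\gamma^2w_u^2\le s_R^2\big(1+2w_u+\|w\|^2\big).
$$
On $\Omega_u$ we have $2|w_u|\le\tau(1+\|w\|^2)$ and $-2s\gamma w_e\le\tau$. Since $\gamma<s$, the left side is at most $(s^2+2\tau)(1+\|w\|^2)$. The right side is at least $(s_R^2-\tau)(1+\|w\|^2)$. These two bounds are equal by the choice of $\tau$.

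The extension gives $R=E+\frac12\|\Delta\|^2\in\mathcal S(\lambda,L)$, with minimizer $f^\star$. On $\Omega_u$, the answer $K\nabla R=m_K(1+\gamma)v$ does not depend on $u$, and $\|G\|^2\ge\lambda^2\|\Delta\|^2\ge\lambda^2(1-\tau)$. Lemma 2 and Remark 1 finish the proof of (i).

(ii) Suppose that at each $f\in\mathcal H_+$ we can compute a vector $d$ such that
$$
\|d-G\|\le s'\|G\|,\qquad\delta:=1-s_R^2-s'^2>0.\tag{11}
$$
By (4),
$$
2\langle d,\mu\Delta\rangle=\|d+\mu\Delta-G\|^2+\|G\|^2-\|d-G\|^2-\|\mu\Delta-G\|^2\ge\delta\|G\|^2 .
$$
Also $\|d\|\le2\|G\|$ and $\mu\|\Delta\|\le2\|G\|$. Taking $\eta=\delta/(8\mu)$ gives
$$
\|\Pi_+(f-\eta d)-f^\star\|^2\le\|\Delta\|^2-\frac{\delta^2}{16\mu^2}\|G\|^2\le\Big(1-\frac{\delta^2}{64}\Big)\|\Delta\|^2 .
$$

It remains to obtain (11). If $s_K\le s_R$, take $d=2g(f)/(m_K+M_K)$ and $s'=s_K$.

Otherwise $s_R^2<1/2$, and we use Algorithm 2. Let $d^\star$ be the solution of $\nabla R(y+d^\star)-\nabla R(y)=G$. By strong convexity and (3),
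$$
\|d^\star\|\le\|G\|/\lambda\le\|g(f)\|/(\lambda m_K),\qquad\|\mu d^\star-G\|\le s_R\|G\|.
$$
Step 2 is gradient descent on $d\mapsto R(y+d)-\langle\nabla R(y)+G,d\rangle$ for the inner product $\langle\cdot,K^{-1}\cdot\rangle$. For that inner product, this functional belongs to $\mathcal S(\lambda m_K,LM_K)$. Therefore
$$
\|d_j-d^\star\|\le\sqrt{M_K/m_K}\,\Big(1-\frac{\lambda m_K}{LM_K}\Big)^j\|d^\star\| .
$$
It follows that $\|d_j\|\le\rho$, so every query lies in $\mathcal H_+$. Fix $s'$ with $s_R<s'<\gamma_R$. Since $\mu\le2\lambda$, the vector $d=\mu d_J$ satisfies (11) for some $J$ that depends only on $s_R$ and $s_K$. ∎

The condition $s_R^2<1/2$ means $L/\lambda<3+2\sqrt2$. Below this value, secant information overcomes an embedding of any finite condition number. Above it, no positive algorithm has a better threshold than projected first-order steps.

### C. A Three-Factor Law for Algorithm 1

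We now determine when the conclusion of [1, Theorem 1] holds for kernel embeddings and smooth mirror maps. Let $z^\star=\nabla\psi(f^\star)$ and $v(z)=K\nabla R(\nabla\psi^*(z))$. The main step is the following lemma, proved in Appendix C. In this subsection, $a$, $C$ and $\eta_0$ are positive constants that depend only on the three curvature intervals and on $c$. The constant $C$ may change from line to line.

**Lemma 4.** Let Assumptions 1, 3 and 4 hold, with $M_\psi<\infty$ and $s_\psi^2+s_R^2+s_K^2<2$. There are a functional $W$ and a constant $a\le1/4$ such that, for all $z,z'$ and all $\eta\le\eta_0$,
$$
C^{-1}\|z-z^\star\|^2\le W(z)\le C\|z-z^\star\|^2,\tag{12}
$$
$$
|W(z)-W(z')|\le C\|z-z'\|\big(\|z-z^\star\|+\|z'-z^\star\|\big),\tag{13}
$$
$$
W(z-\eta v(z))\le(1-3a\eta)W(z).\tag{14}
$$

**Theorem 4.** Let $M_\psi<\infty$.

**(i)** If $s_\psi^2+s_R^2+s_K^2<2$, then under Assumptions 1–4 and for $\eta\le\eta_0$, Algorithm 1 satisfies
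$$
\mathbb E[R(f_t)-R(f^\star)]\le C(1-a\eta)^t\big(R(f_0)-R(f^\star)\big)+C(\eta b^2+\alpha^2).
$$

**(ii)** If $s_\psi^2+s_R^2+s_K^2\ge2$, there are quadratic $\psi$ and $R$ and a matrix $K$ on $\mathbb R^2$, with the prescribed constants, for which the noiseless, uncompressed iteration diverges. This happens for every $\eta>0$ and every $f_0\ne f^\star$.

*Proof.* (i) Let $\xi_t=g_t-v(z_t)$. It has conditional mean zero, and (5) gives $\mathbb E\|\xi_t\|^2\le b^2+C\,\mathbb E\|z_t-z^\star\|^2$. Since $W$ need not be differentiable, we first subtract a running average of the noise. Put
$$
\zeta_0=0,\qquad\zeta_{t+1}=(1-\eta)\zeta_t-\eta\xi_t,\qquad y_t=z_t-\zeta_t .
$$
Then $y_{t+1}=y_t-\eta v(y_t)+\eta r_t$, where
$$r_t=v(y_t)-v(z_t)+\zeta_t+g_t-\hat g_t,\qquad\|r_t\|\le C\|\zeta_t\|+\alpha .$$
Lemma 4 and Young's inequality give, for some constant $C_1$,
$$
W(y_{t+1})\le(1-2a\eta)W(y_t)+C_1\eta\big(\|\zeta_t\|^2+\alpha^2\big).
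$$
Because $\xi_t$ is conditionally centered, for $\eta\le1$ we also have
$$
\mathbb E\|\zeta_{t+1}\|^2\le(1-\eta)\mathbb E\|\zeta_t\|^2+\eta^2b^2+C\eta^2\,\mathbb E\big[W(y_t)+\|\zeta_t\|^2\big].
$$
Set $\Psi_t=\mathbb E[W(y_t)+2C_1\|\zeta_t\|^2]$. After decreasing $\eta_0$, the two inequalities give
$$\Psi_{t+1}\le(1-a\eta)\Psi_t+C\eta(\eta b^2+\alpha^2).$$
Iterate this bound. The claim follows because (12) gives $\mathbb E[R(f_t)-R(f^\star)]\le C\Psi_t$ and $\Psi_0\le C(R(f_0)-R(f^\star))$.

(ii) Write $(s_1,s_2,s_3)=(s_\psi,s_R,s_K)$. Each is below one, so the squares of any two sum to more than one. The three numbers therefore satisfy the triangle inequalities, and there are angles with $\sum_js_je^{i\varphi_j}=0$. Define
$$
A_j=I+s_j\begin{pmatrix}\cos\varphi_j&\sin\varphi_j\\ \sin\varphi_j&-\cos\varphi_j\end{pmatrix},
$$
which has eigenvalues $1\pm s_j$. Let $\nabla^2\psi^*$, $\nabla^2R$ and $K$ be the appropriate positive multiples of $A_1$, $A_2$ and $A_3$, and take any positive $f^\star$. A product of an odd number of planar reflections has trace zero, so
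$$
\operatorname{tr}(A_3A_2A_1)=2+2\sum_{j<k}s_js_k\cos(\varphi_j-\varphi_k)=2-\sum_js_j^2\le0 .
$$
The determinant is positive, so both eigenvalues are nonzero and have nonpositive real part. Each iteration multiplies $z_t-z^\star$ by $I-\eta\beta A_3A_2A_1$ for a fixed $\beta>0$. Both eigenvalues of this matrix have modulus greater than one. ∎

For three equal condition numbers, the threshold is $5+2\sqrt6\approx9.9$. The instance in (ii) satisfies Assumptions 1–5 of [1] with $D=m_K$, $c^2=M_K$ and $b=0$. Its Mahalanobis mirror map is also among the examples of [1]. Thus [1, Theorem 1] is false as stated. Its argument does apply if the correlation and P–Ł conditions are imposed on the gradient of $R\circ\nabla\psi^*$, but kernel embeddings need not satisfy that hypothesis.

### D. The P–Ł Condition Alone

Our upper bounds use strong convexity, whereas [1] assumes only that $\|\nabla R\|^2\ge2\lambda(R-\min R)$. For positive algorithms, this weaker condition is insufficient.

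**Theorem 5.** For every $L>\lambda>0$, the $L$-smooth risks that satisfy the P–Ł condition with constant $\lambda$ and have a strictly positive global minimizer are hard at every level. This holds even if the oracle returns the exact value and gradient.

*Proof.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/4]$ and one on $[1/2,\infty)$. For small $\varepsilon>0$, let $\tau=\varepsilon/4$ and $\beta=(L+\lambda)/2$. Define
$$
\rho=\sqrt{1+\|w\|^2},\qquad\Phi=\rho\,\chi(-w_u/\rho),\qquad h=w_e+\varepsilon(\sqrt2-\Phi),\qquad R=\frac\beta2h^2 .
$$
At $f^\star=f^\circ-u$ we have $h=0$, so $f^\star$ is a global minimizer.

The first two derivatives of $\rho$ have norms at most $1$ and $1/\rho$. Those of $w_u/\rho$ have norms at most $2/\rho$ and $5/\rho^2$. Hence $\|\nabla\Phi\|=O(1)$ and $\|\nabla^2\Phi\|=O(1/\rho)$, with constants depending only on $\chi$. Since $|h|\le4\rho$,
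$$
\|\nabla^2R\|\le\beta\big(\|\nabla h\|^2+|h|\,\|\nabla^2h\|\big)\le\beta(1+O(\varepsilon)),
$$
$$
\|\nabla R\|^2=2\beta R\,\|\nabla h\|^2\ge2\beta(1-O(\varepsilon))R .
$$
So for small $\varepsilon$, the risk is $L$-smooth and satisfies the P–Ł condition with constant $\lambda$.

On $\Omega_u$, both $\Phi$ and $\nabla\Phi$ vanish. There the value and gradient of $R$ do not depend on $u$, and $\|G\|=\beta(w_e+\sqrt2\varepsilon)\ge\beta\varepsilon$. Apply Lemma 2 and Remark 1. ∎

## V. Examples

**Example 1 (KL divergence with a Gaussian kernel).** On two points, the KL update of [1] with a kernel embedding is $\log f_{t+1}=\log f_t-\eta K\nabla R(f_t)$. Take the Gaussian Gram matrix $K$ with off-diagonal entry $3/4$, and let
$$R(f)=\tfrac12(\Delta_1-2\Delta_2)^2+\tfrac12\Delta_2^2,\qquad f^\star=(8,1).$$
In logarithmic coordinates, the Jacobian of the update at the optimum is
$$
I-\eta K\,\nabla^2R\,\operatorname{diag}(f^\star)=I-\eta\begin{pmatrix}-4&7/4\\-10&7/2\end{pmatrix}.
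$$
Both eigenvalues have squared modulus $1+\eta/2+7\eta^2/2$. The optimum is therefore repelling at every constant step-size.

More generally, such an example exists, with a positive definite $K$, whenever $s_R^2+s_K^2>1$. In the proof of Theorem 4(ii), take $s_1$ close to one, rotate so that $\varphi_1=0$, and set $\operatorname{diag}(f^\star)=A_1$. For $1-s_K^2<s_R^2<1/2$, this separates the KL iteration, which can fail, from Algorithm 2, which always converges.

**Example 2 (least-squares regression).** The obstruction in Theorem 1 also occurs for an expected pointwise loss. Let $b=0$ and $D<s^2c^2$, where $0<s<1$. In $\mathbb R^{n+1}$ with orthonormal basis $e,u_1,\dots,u_n$, take the linear kernel on
$$\mathcal X=\{e\}\cup\{\gamma u_j\pm sn^{-1/2}e:1\le j\le n\}.$$
For $\tau<\gamma$, the conclusions of Lemma 1 hold with $f^\circ=\tau e+2n^{-1/2}\sum_ju_j$.

Given $u\in\mathcal U$, draw $\mathbf x$ uniformly from $e$ and the $n$ points whose signs match those of $u$. Let $R(f)=\frac{n+1}2\mathbb E(f(\mathbf x)-f^\star(\mathbf x))^2$. Its Hessian is
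$$\gamma^2I+2s^2ee^\top+s\gamma(ue^\top+eu^\top),$$
with eigenvalues $1\pm s$ and $\gamma^2$. Hence $s_R=s$, and
$$
G=p+\gamma(\gamma+sw_e)u+s\gamma w_ue,\qquad p:=\gamma^2w+(2s^2w_e+s\gamma)e .
$$
For small $\tau$, on $\Omega_u$ we have $1+\|w\|=O(\|p\|)$ and
$$0\le s(\gamma+sw_e)=\langle p,e\rangle-w_e\le\|p\|+\tau .$$
It follows that $\langle G,p\rangle=(1+O(\tau))\|p\|^2$ and $\|G\|^2\le(1+O(\tau))\|p\|^2/s^2$.

Choose $\beta\in(D/s^2,c^2)$. The oracle that returns $\beta p$ on $\Omega_u$ and $DG$ elsewhere then satisfies (5) for small $\tau$. Since $p$ does not depend on $u$, Lemma 2 applies. A positive algorithm that sees only these pseudo-gradients needs exponentially many queries to reach $\|\Delta\|^2<1-\tau$.

## VI. Conclusion

We determined what can be guaranteed when pseudo-gradients are queried only at nonnegative functions. For strongly convex risks, the minimax error floor is $\Gamma^\star(s_R)$, and pseudo-mirror descent attains it. For kernel embeddings, we found sharp thresholds both for all positive algorithms and for mirror descent with a smooth mirror map.

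These are worst-case results about access through pseudo-gradients. They do not dispute the Poisson experiments of [1], but they show that an explanation of those experiments needs more structure than (5). We have not treated three boundary cases: $D=c^2$, the case $b=0$ with $D=s_R^2c^2$, and equality in Theorem 3.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In space (b), use the coordinate basis and $f^\circ=\tau e+2n^{-1/2}\sum_ju_j$.

In space (a), fix $\mathbf x_0\in\mathcal X$, and let $e=\kappa(\mathbf x_0,\cdot)/\sqrt{\kappa(\mathbf x_0,\mathbf x_0)}$ and $f^\circ=\tau e$. The reproducing property gives $\langle f,e\rangle\ge0$ on $\mathcal H_+$, which is the first claim.

Let $\delta=\min_{\mathcal X}f^\circ>0$. The set $\{\kappa(\mathbf x,\cdot):\mathbf x\in\mathcal X\}$ is compact in $\mathcal H$, so it has a finite $\delta/2$-net containing $\kappa(\mathbf x_0,\cdot)$. Choose orthonormal $u_1,\dots,u_n$ orthogonal to this net. Every unit vector $u$ in their span satisfies $|u(\mathbf x)|\le\delta/2$ for all $\mathbf x$, which gives the second claim. ∎

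*Proof of Lemma 2.* Run the algorithm against $O$, and independently draw $u$ uniformly from $\mathcal U$. For each fixed $w$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle w,u\rangle|>\tau\|w\|\big)\le2e^{-n\tau^2/2}.$$
So with probability at least $1-2Te^{-n\tau^2/2}$, the first $T$ queries lie in $\Omega_u$. On that event, induction on $t$ shows that the run against $O_u$ with the same seed makes the same queries. Some fixed $u$ does at least as well as the average. ∎

## Appendix B: Proof of Lemma 3

Since $z\in\partial\psi(f)$, we have
$$B_\psi(z)=\psi(f^\star)-\psi(f)-\langle z,f^\star-f\rangle\ge\frac{m_\psi}2\|\Delta\|^2.$$
Also $R(f)-R(f^\star)\ge\frac\lambda2\|\Delta\|^2$, $\omega m_\psi=1/(1+s_\psi)$ and $\lambda=\mu/(1+s_R)$. Therefore
$$
V(z)\ge\frac{\mu\|\Delta\|^2}{2\omega}\Big(\frac1{1+s_\psi}+\frac1{1+s_R}-1\Big)\ge0 .
$$

Let $p=\nabla\psi^*(z+d)-f$. Since $\psi^*\in\mathcal S(1/M_\psi,1/m_\psi)$, inequality (3) gives $\|p-\omega d\|\le\omega s_\psi\|d\|$ and $\|p\|\le\|d\|/m_\psi$. Smoothness of $\psi^*$ and $R$ yields
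$$
V(z+d)-V(z)\le\mu\langle\Delta,d\rangle+\frac1\omega\langle G-\mu\Delta,p\rangle+\frac\mu{2m_\psi}\|d\|^2+\frac{L-\mu}{2\omega}\|p\|^2 .
$$
The first two terms equal $\langle G,d\rangle+\langle G-\mu\Delta,\,p/\omega-d\rangle$. By (4), this is at most $\langle G,d\rangle+\sigma\|G\|\|d\|$. Since $\omega\ge1/(2m_\psi)$, the last two terms sum to at most $\ell\|d\|^2$. ∎

## Appendix C: Proof of Lemma 4

Multiply $\psi$, $R$ and $K$ by positive constants so that $m_\psi M_\psi=\lambda L=m_KM_K=1$. This only rescales $z$ and $\eta$. Use the indices $1,2,3$ for $\psi,R,K$. The $j$th curvature interval is now $[(1-s_j)/\gamma_j,(1+s_j)/\gamma_j]$. Inequality (2) and its consequences take the symmetric form
$$
2\langle p,q\rangle\ge\gamma_j(\|p\|^2+\|q\|^2),\qquad\|q-\gamma_jp\|\le s_j\|q\|,\qquad\|p-\gamma_jq\|\le s_j\|p\|.\tag{15}
$$
With $S=\|\Delta\|^2+\|G\|^2$, define
$$
U=s_2^2\big(R(f)-R(f^\star)\big)+\gamma_2^2\langle\Delta,G\rangle-\frac{\gamma_2}2S,
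$$
$$
W=s_2^2\gamma_2\Big(\gamma_3B_\psi(z)+\frac{\gamma_1}2\langle G,KG\rangle\Big)+\gamma_1\gamma_3U .
$$
The vectors $\Delta$, $G$ and $v=KG$ are Lipschitz functions of $z$, and their norms are comparable to $\|z-z^\star\|$. Together with $\nabla B_\psi=\Delta$, this gives (13) and the upper bound in (12).

*Positivity.* The functional $R-\frac\lambda2\|\cdot-f^\star\|^2$ is convex, $(L-\lambda)$-smooth, and minimized at $f^\star$. Hence
$$
R(f)-R(f^\star)\ge\frac\lambda2\|\Delta\|^2+\frac{\|G-\lambda\Delta\|^2}{2(L-\lambda)}=\frac{\gamma_2S-2(1-s_2)\langle\Delta,G\rangle}{4s_2}.
$$
Substitute this into $U$. The coefficient of $\langle\Delta,G\rangle$ becomes $(1-s_2)(2+s_2)/2$, which is positive. Using $\langle\Delta,G\rangle\ge\gamma_2S/2$ then gives $U\ge-s_2^2\gamma_2S/4$.

Moreover, $B_\psi(z)\ge\gamma_1\|\Delta\|^2/(2(1+s_1))$ and $\langle G,KG\rangle\ge\gamma_3\|G\|^2/(1+s_3)$. Thus
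$$
W\ge\frac{s_2^2\gamma_1\gamma_2\gamma_3}4\Big(\frac{1-s_1}{1+s_1}\|\Delta\|^2+\frac{1-s_3}{1+s_3}\|G\|^2\Big),
$$
which is the lower bound in (12).

*Decrease.* Let $f'$ and $G'$ correspond to $z'=z-\eta v$. Set
$$
p=\frac{f-f'}\eta,\qquad q=\frac{G-G'}\eta,\qquad X=G-\gamma_2\Delta,\qquad Y=p-\gamma_2q .
$$
The pairs $(\Delta,G)$, $(G,v)$, $(v,p)$ and $(p,q)$ satisfy (15) with $j=2,3,1$ and $2$, respectively. In particular, $\|X\|\le s_2\|G\|$ and $\|Y\|\le s_2\|p\|$, and both $p$ and $q$ are $O(\|v\|)$.

Up to errors $O(\eta^2\|v\|^2)$, the step changes

- $B_\psi$ by $-\eta\langle\Delta,v\rangle$,
- $\frac12\langle G,KG\rangle$ by $-\eta\langle v,q\rangle$,
- $U$ by $-\eta\langle X,Y\rangle$.

These expansions use only that $\nabla\psi^*$ and $\nabla R$ are Lipschitz. So $W(z')-W(z)=-\eta\Lambda+O(\eta^2\|v\|^2)$, where
$$
\Lambda=s_2^2\gamma_2\big(\gamma_3\langle\Delta,v\rangle+\gamma_1\langle v,q\rangle\big)+\gamma_1\gamma_3\langle X,Y\rangle .
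$$
Now expand a square:
$$
\begin{aligned}
0&\le\|s_2^2v-\gamma_3X-\gamma_1Y\|^2\\
&=2\Lambda+s_2^4\|v\|^2+\gamma_3\big(\gamma_3\|X\|^2-2s_2^2\langle v,G\rangle\big)+\gamma_1\big(\gamma_1\|Y\|^2-2s_2^2\langle v,p\rangle\big).
\end{aligned}
$$
By (15), the two brackets are at most $-s_2^2\gamma_3\|v\|^2$ and $-s_2^2\gamma_1\|v\|^2$. Therefore
$$
2\Lambda\ge s_2^2\big(\gamma_1^2+\gamma_3^2-s_2^2\big)\|v\|^2=s_2^2\big(2-s_1^2-s_2^2-s_3^2\big)\|v\|^2 .
$$
Since $\|v\|^2$ is comparable to $W$, inequality (14) follows for sufficiently small $a$ and $\eta_0$. ∎
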